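# A Cube Law for the Spurious Edges Created by Pooling Multiple Matrix-Variate Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When recording sessions share a conditional independence graph but differ in edge strengths, their pooled covariance matrix has edges that no session has. We determine how large these edges can be. Suppose that the entries of the precision matrix fluctuate independently and that partial correlations are nonnegative. We prove that every spurious partial correlation is at most the cube of the corresponding ordinary correlation in the most strongly coupled session. The inequality holds on every graph and for fluctuations of any size. For general signs and condition number $\kappa$, we find the exact worst case at graph distance $r$. It is $1/T_r(\frac{\kappa+1}{\kappa-1})$ under arbitrary heterogeneity and $1/T_{3r-2}(\frac{\kappa+1}{\kappa-1})$ when cliques fluctuate independently, where $T_L$ is the Chebyshev polynomial. We also find the exact strength above which pooling cannot reverse the sign of an edge. As an application, a linear program on pooled data recovers the common graph from sessions of any length, provided that its edges are large compared with the cube of the largest correlation.

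**Keywords:** Gaussian graphical model · Multiple graphs · Pooling bias · Simpson's paradox · Matrix harmonic mean

## 1 Introduction

Neural recordings are usually collected over several sessions, and connection strengths change from one session to the next. Liu et al. (2024) describe such data by matrix-variate Gaussian graphical models with a common spatial graph and bounded eigenvalues. They test an edge by averaging session-specific partial correlations of a common sign. They avoid pooling the sessions because heterogeneity can then create false dependencies. This paper asks how large those dependencies can be under the same assumptions, how far across the graph they reach, and whether they can overturn a true edge.

Most work on multiple graphs avoids the question by fitting one precision matrix per group (Danaher et al., 2014; Ren et al., 2019; Bhowal et al., 2026). The closest statistical result is that of Zhang et al. (2021), who apply the graphical lasso to pooled data from random precision matrices. They assume that the pooled covariance is entrywise close to the inverse of a sparse matrix, with a tolerance that shrinks with the degree and with the weakest edge. Their pooling bias is therefore small by hypothesis. The matrix Kantorovich inequality (Marshall and Olkin, 1990) bounds the bias unconditionally, but uses neither graph distance nor independence.

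The inverse of an averaged inverse also appears in the theory of disordered media. There it is known that the first nonlocal term of the weak-disorder expansion is cubic in the Green's function (Schwartz and Siggia, 1972). For divergence-form operators on $\mathbb Z^D$ with independent coefficients of small contrast, Bourgain (2018) controlled the whole expansion, and Kim and Lemm (2019) obtained the decay exponent $3D-\epsilon$. Duerinckx (2023) gave a partial result beyond small contrast. The exponent three is thus expected from perturbation theory. To our knowledge, it has not been established as an inequality valid for every graph and every size of disorder.

Theorem 1 gives such an inequality. It implies that the pooled precision matrix is approximately sparse, with constants free of the dimension. Theorem 3 and Proposition 4 give the worst case at each distance, Theorem 5 treats sign reversal, and Theorem 6 applies the cube law to inference.

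The proofs use several known devices:

- the augmented space of Mookerjee (1973), and the Schur complement formula that is also Bourgain's starting point;
- polynomial approximation of the inverse (Demko et al., 1984);
- exponential conjugation (Combes and Thomas, 1973);
- the geometric mean of two positive solutions, as in the construction of optimal Hardy weights (Devyver et al., 2014; Keller et al., 2018).

The new ingredient is the weight (6) on the augmented space. It varies no faster than a given weight on the graph, yet it separates the two nodes of interest three times as much.

**Notations:** We write $[q]=\{1,\dots,q\}$ and $e_i$ for the coordinate vectors. The norm $\|\cdot\|$ is the Hilbert space or operator norm, $\|\cdot\|_1$ is the vector $\ell_1$ norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The principal submatrix of $M$ on $\{i,j\}$ is $M_{\{ij\}}$. Chebyshev polynomials are defined by $T_L(\cosh x)=\cosh Lx$.

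## 2 Pooled Matrix-variate Gaussian Graphical Model

Session $l\in[m]$ supplies $n_l\ge1$ independent centered Gaussian trials $X^{(k,l)}\in\mathbb R^{p\times q}$ with
$$
\operatorname{Cov}(X^{(k,l)}_{ti},X^{(k,l)}_{sj})=\Sigma^{(\mathcal T,l)}_{ts}\Sigma^{(\mathcal S,l)}_{ij},\qquad \operatorname{tr}\Sigma^{(\mathcal T,l)}=p .
$$
The pooled sample covariance is
$$
\hat\Sigma=\frac1m\sum_{l=1}^m\frac1{n_lp}\sum_{k=1}^{n_l}X^{(k,l)\top}X^{(k,l)}. \tag{1}
$$
Given the session parameters, its mean is the average of the $\Sigma^{(\mathcal S,l)}$, whatever the temporal covariances are.

Let $\Omega$ be the spatial precision matrix of a randomly chosen session, and let $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. The law of $\Omega$ may be uniform on $m$ fixed matrices, or it may describe a population from which sessions are drawn. Define
$$
A=\mathbb E\,\Omega,\qquad \bar\Sigma=\mathbb E[\Omega^{-1}],\qquad \bar\Omega=\bar\Sigma^{-1},\qquad \bar\rho_{ij}=-\frac{\bar\Omega_{ij}}{\sqrt{\bar\Omega_{ii}\bar\Omega_{jj}}}.
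$$
The mean precision $A$ vanishes off the common graph, and it has exactly that graph when each edge keeps one sign. A pooled analysis estimates $\bar\Omega$ instead. We call $\bar\rho_{ij}$ *spurious* when $\Omega_{ij}=0$ in every session.

## 3 Simultaneous Inference from Pooled Data

Algorithm 1 estimates $\bar\Omega$ by the CLIME program of Cai et al. (2011) and then adds an allowance for the difference between $\bar\Omega$ and $A$. Its inputs are eigenvalue bounds $a<b$, a degree bound $d\ge1$, and a bound $c_0$ on the correlations $c_{ij}$ defined in (2). The constant $C_0$ is universal.

> **Algorithm 1: Simultaneous intervals for the mean precision matrix**
>
> 1. Compute $\hat\Sigma$ by (1).
> 2. Set $R=b(\sqrt d+2b/a)$ and $\gamma=C_0Ra^{-1}\sqrt{(\log q)/m}$.
> 3. For each $j$, let column $j$ of $\hat\Omega$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma\omega-e_j\|_\infty\le\gamma$. Use zero if the program is infeasible.
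> 4. Set $\Delta=2bc_0^3+2R\gamma$ and return the intervals $\hat\Omega_{ij}\pm\Delta$ for $i<j$.
> 5. Select the pairs whose intervals exclude zero.

The term $2R\gamma$ covers sampling error. The term $2bc_0^3$ covers the pooling bias, which does not decrease as data accumulate.

## 4 Theoretical Properties

We use the following assumptions, each holding almost surely where relevant.

**Assumption 1.** $aI\preceq\Omega\preceq bI$ for constants $0<a<b$. We put $\kappa=b/a$.

**Assumption 2.** There is a graph $G$ on $[q]$ such that $\Omega_{xy}=0$ whenever $x\ne y$ are not adjacent in $G$.

**Assumption 3.** The entries $(\Omega_{xy})_{x\le y}$ are independent.

**Assumption 4.** There is a deterministic symmetric $M\succeq aI$ such that $\Omega_{xx}\ge M_{xx}$ for all $x$, and $|\Omega_{xy}|\le-M_{xy}$ for all $x\neq y$.

Assumptions 1 and 2 are the eigenvalue and shared-support conditions of Liu et al. (2024), without a limit on the degree. Assumption 3 allows each entry its own distribution, including a constant one. It excludes session-wide changes that move many edges together.

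Assumption 4 is a uniform version of walk-summability (Malioutov et al., 2006). It follows from Assumptions 1–3 if all partial correlations are nonnegative, or if $G$ is a forest. To see this, take $M_{xx}=\operatorname{ess\,inf}\Omega_{xx}$ and $M_{xy}=-\operatorname{ess\,sup}|\Omega_{xy}|$. By independence, the support of $\Omega$ contains a matrix with these diagonal entries and these off-diagonal absolute values. In both cases that matrix equals $M$ after changing the signs of some variables. Thus $M$ is the precision matrix of the most strongly coupled session. Its ordinary correlations are
$$
c_{ij}=\frac{(M^{-1})_{ij}}{\sqrt{(M^{-1})_{ii}(M^{-1})_{jj}}}\in[0,1),\qquad i\ne j. \tag{2}
$$

Below, $C(a,b)$ is a positive constant that depends only on $a$ and $b$ and may differ between occurrences.

### 4.1 The cube law

Our main inequality covers edges and non-edges together. It is proved in Appendix A.2.

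**Theorem 1.** *Under Assumptions 1, 3 and 4, for all $i\ne j$,*
$$
\left|(4-3c_{ij}^2)\,\bar\Omega_{ij}-4(1-c_{ij}^2)\,A_{ij}\right|\le c_{ij}^3\sqrt{\bar\Omega_{ii}\bar\Omega_{jj}}. \tag{3}
$$
*In particular, every spurious partial correlation satisfies*
$$
|\bar\rho_{ij}|\le\frac{c_{ij}^3}{4-3c_{ij}^2}\le c_{ij}^3 .
$$

The constants do not depend on the dimension, the degrees, the condition number or the size of the fluctuations. Equality in (3) is possible at every value of $c_{ij}$ (Section 5.1). The exponent three is also optimal for spurious edges (Proposition 4(c)).

Correlations in a well-conditioned model are square summable, so their cubes are summable to the power $2/3$. This gives the following consequence, proved in Appendix A.3.

**Corollary 2.** *Under the same assumptions, $|\bar\Omega_{ij}-A_{ij}|\le2bc_{ij}^3$ for all $i\ne j$, and*
$$
\max_i\sum_{j\ne i:\,A_{ij}=0}|\bar\rho_{ij}|^{2/3}\le\max_i\sum_{j\ne i}c_{ij}^2\le\kappa-1 .
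$$

Hence each node has at most $(\kappa-1)\epsilon^{-2/3}$ spurious edges of size $\epsilon$ or more, however large the graph is.

**Remark 1.** Without Assumption 3, the same proof gives only $|\bar\rho_{ij}|\le c_{ij}$, and this is sharp. Take $\Omega=DMD$, where $D$ is diagonal with $D_{ii}=D_{jj}=1$ and independent fair signs elsewhere. Then $\bar\Sigma$ has no entries between $\{i,j\}$ and the other nodes, so $\bar\rho_{ij}=c_{ij}$. In this example, families of entries that involve disjoint sets of nodes are independent. Local dependence is therefore enough to destroy the cube law.

### 4.2 Exact bounds in terms of graph distance

We now drop Assumption 4, so that signs are unrestricted. Put
$$
\chi=\frac{\kappa+1}{\kappa-1},\qquad \lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_L=\frac1{T_L(\chi)}=\frac{2\lambda^L}{1+\lambda^{2L}} .
$$
The next two results are proved in Appendices A.4 and A.5.

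**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $i,j$ be at distance at least $r\ge2$ in $G$.*

*(a) For every law of $\Omega$, $|\bar\rho_{ij}|\le\varepsilon_r$.*

*(b) Suppose that $\Omega=\sum_Q\Omega^Q$, where $Q$ ranges over cliques of $G$ and the $\Omega^Q$ are independent bounded symmetric matrices vanishing outside $Q\times Q$. Then $|\bar\rho_{ij}|\le\varepsilon_{3r-2}$.*

*(c) Under Assumption 3, $|\bar\rho_{ij}|\le\varepsilon_{3r}$.*

Part (a) with $r=2$ also follows from the matrix Kantorovich inequality. Part (b) lets diagonal entries depend on the incident edges. For example, it covers a positive multiple of the identity plus a graph Laplacian with independent bounded conductances of any contrast.

**Proposition 4.** *Fix $0<a<b$ and $r\ge2$. The following hold among laws that satisfy Assumptions 1 and 2 and have nonnegative partial correlations in every session.*

*(a) Two sessions on the cycle of length $2r$ attain $|\bar\rho_{ij}|=\varepsilon_r$ at distance $r$.*

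*(b) In the setting of Theorem 3(b), the supremum of $\bar\rho_{ij}$ over graphs, laws and pairs at distance $r$ equals $\varepsilon_{3r-2}$.*

*(c) If $r\ge C(a,b)$, there is a law on the chain $0,1,\dots,r$ that satisfies Assumptions 3 and 4 and has $\bar\rho_{0r}\ge\lambda^{3r}/C(a,b)$ and $c_{0r}\le2\lambda^r$.*

**Remark 2.** Consistency of signs across sessions thus does not improve the bounds in (a) and (b). Nor does requiring every edge of $G$ to be present in every session. Indeed, let $\Omega_0$ be a fixed matrix satisfying Assumptions 1 and 2 with negative entries on all edges. Replace $\Omega$ by $(1-\epsilon)\Omega+\epsilon\Omega_0$ and let $\epsilon\to0$.

### 4.3 Sign reversal

For sessions of equal size, the parameter tested by Liu et al. (2024) is a multiple of $\mathbb E\rho_{ij}$. The next theorem, proved in Appendix A.6, determines when the pooled partial correlation must share its sign. No independence is assumed.

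**Theorem 5.** *Let Assumption 1 hold and let $\rho_{ij}\ge0$ almost surely. If*
$$
\mathbb E\rho_{ij}>\varepsilon_2=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1},
$$
*then $\bar\rho_{ij}>0$. Conversely, for every $\delta\in[0,\varepsilon_2)$ there are finitely many sessions satisfying Assumption 1 in which no edge changes sign, $\rho_{ij}=\delta$ in every session, and $\bar\rho_{ij}<0$.*

### 4.4 Justification of the pooled procedure

The last result is proved in Appendix A.7.

**Theorem 6.** *Let the sessions be independent, with spatial precision matrices distributed as $\Omega$. Suppose that Assumptions 1–4 hold, $G$ has maximum degree at most $d$, $\max_{i\ne j}c_{ij}\le c_0$, and $m\ge\log q$. Then with probability at least $1-1/q$, all intervals of Algorithm 1 contain the corresponding $A_{ij}$. Their half-width satisfies*
$$
\Delta\le2bc_0^3+C(a,b)\,d\sqrt{\frac{\log q}{m}} .
$$
*On the same event, no non-edge is selected, and every edge with $|A_{ij}|>2\Delta$ is selected with the correct sign.*

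**Remark 3.** The theorem allows arbitrary temporal covariances and arbitrary session lengths, including $n_lp=1$. For example, let $M$ have unit diagonal, and let its off-diagonal entries be supported on $G$ with size at most $\nu/d$, for a fixed $\nu<1$. The Neumann series gives $c_{ij}\le\nu/\{(1-\nu)d\}$, so the bias is $O(d^{-3})$. For large $d$, edges of mean strength of order $1/d$ are then recovered from $O(d^4\log q)$ sessions. We do not claim that this power of $d$ is optimal.

## 5 Numerical Illustrations

All values in this section come from closed formulas.

### 5.1 Edges that switch on and off

Let $q=2$, with unit diagonal and $\Omega_{12}$ equal to $0$ or $-c$ with equal probability. Then $c_{12}=c$ and $A_{12}=-c/2$. The eigenvalues of $\bar\Omega$ are $2(1\pm c)/(2\pm c)$, so
$$
\bar\Omega_{11}=\bar\Omega_{22}=\frac{4-2c^2}{4-c^2},\qquad\bar\Omega_{12}=-\frac{2c}{4-c^2}. \tag{4}
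$$
Both sides of (3) equal $c^3(4-2c^2)/(4-c^2)$.

Now take the complete bipartite graph with $d$ nodes on each side. Let the diagonal be one, and let each edge entry be $0$ or $-\nu/d$ with equal probability. Consider two nodes on the same side.

If all edges switch together, (4) applied to the two side averages gives $\bar\Omega_{ij}=-\nu^2/\{(4-\nu^2)d\}$. This has the same order as a true edge. If the edges switch independently, Theorem 1 applies with $c_{ij}=\nu^2/\{(1-\nu^2)d+\nu^2\}$. For $\nu=1/2$ and $d=10$, the spurious partial correlation is $6.7\times10^{-3}$ in the first case and at most $8.4\times10^{-6}$ in absolute value in the second. Each entry has the same marginal law in the two cases.

### 5.2 Dependence on distance

**Table 1.** The bounds of Theorem 3.

| $\kappa$ | $r$ | Arbitrary, $\varepsilon_r$ | Independent cliques, $\varepsilon_{3r-2}$ | Independent entries, $\varepsilon_{3r}$ |
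|---|---|---|---|---|
| 4 | 2 | 0.220 | 0.0247 | 0.0027 |
| 4 | 3 | 0.074 | 0.0009 | 0.0001 |
| 9 | 2 | 0.471 | 0.1245 | 0.0312 |
| 9 | 3 | 0.246 | 0.0156 | 0.0039 |
| 25 | 2 | 0.742 | 0.3802 | 0.1742 |
| 25 | 3 | 0.545 | 0.1167 | 0.0520 |

The values of $\varepsilon_2$ are also the reversal thresholds of Theorem 5. At $\kappa=9$, an edge can have partial correlation $0.47$ in every session and a negative partial correlation after pooling.

## 6 Conclusion

The harm done by pooling depends on whether edges fluctuate together. If they do, a spurious edge can be as large as an ordinary correlation, and consistent signs do not improve the worst case at a given distance. If they fluctuate independently, the ordinary correlation is replaced by its cube and the rate of decay with distance triples.

Several questions remain. For independent entries we have determined the worst case at large distance only up to a factor depending on $a$ and $b$. We do not know whether the summability in Corollary 2 holds without Assumption 4. Algorithm 1 takes $c_0$ as given, and a data-driven choice would be useful. Finally, our assumptions exclude massless divergence-form operators, so these results do not settle the large-contrast problem in homogenization mentioned in the introduction.

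## Appendix A. Proofs

Fix $i\ne j$ and write $B=\bar\Omega_{\{ij\}}$. Let $L^2$ be the space of real square-integrable random variables and $L_0^2$ its mean-zero subspace. Set
$$
\mathcal K=\bigoplus_{x\in[q]}\mathcal K_x,\qquad \mathcal K_i=\mathcal K_j=L^2,\qquad\mathcal K_x=L_0^2\ \text{ otherwise}.
$$
This is a space of random vectors with inner product $\langle u,v\rangle=\mathbb E[u^\top v]$. Let $K$ be multiplication by $\Omega$ followed by orthogonal projection onto $\mathcal K$. It is self-adjoint with spectrum in $[a,b]$, and its block $K_{xy}$ is a compression of multiplication by $\Omega_{xy}$. We identify $z\in\mathbb R^2$ with the constant vector $z_1e_i+z_2e_j\in\mathcal K$.

When $\Omega$ is a function of independent variables $(\zeta_Q)_{Q\in\mathcal Q}$, we work on their product space and use the Hoeffding decomposition
$$
L^2=\bigoplus_{S\subseteq\mathcal Q}\mathcal L_S,\qquad\mathcal L_S=\bigotimes_{Q\in S}L_0^2(\zeta_Q).
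$$
Here $\mathcal L_\emptyset$ consists of the constants. Multiplication by a bounded function of $\zeta_Q$ preserves each space
$$
\mathcal L_{S}\oplus\mathcal L_{S\cup\{Q\}},\qquad Q\notin S. \tag{5}
$$
We call $(S,x)$ a *state* if $S\ne\emptyset$ or $x\in\{i,j\}$. The states index an orthogonal decomposition of $\mathcal K$.

We also use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

### A.1 Preliminary Lemmas

The lemmas are proved in Appendix B. The first expresses a pooled partial correlation as an ordinary correlation for $K$.

**Lemma A.1.** *For each $z\in\mathbb R^2$ there is $u_z\in\mathcal K$ with $\mathbb Eu_z=z$ and $Ku_z=Bz$. Moreover,*
$$
\bar\rho_{ij}=\frac{\langle e_i,K^{-1}e_j\rangle}{\sqrt{\langle e_i,K^{-1}e_i\rangle\langle e_j,K^{-1}e_j\rangle}} .
$$

**Lemma A.2.** *Let $H$ be self-adjoint with spectrum in $[a,b]$. If $\langle u,H^kv\rangle=0$ for $0\le k<L$, then*
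$$
|\langle u,H^{-1}v\rangle|\le\varepsilon_L\sqrt{\langle u,H^{-1}u\rangle\langle v,H^{-1}v\rangle}.
$$

For a compact interval $I$ and $s\in I$, put $w(I,s)=2\min I+2\max I-s$.

**Lemma A.3.** *Let $I\ni s$ and $I'\ni t$ be compact intervals that intersect. If $I\cup\{t\}$ and $I'\cup\{s\}$ have the same convex hull, then $|w(I,s)-w(I',t)|\le|s-t|$.*

**Lemma A.4.** *Let $D_1,D_2$ be bounded self-adjoint operators on two Hilbert spaces, with $|s-t|\le\delta$ for all $s\in\operatorname{spec}D_1$ and $t\in\operatorname{spec}D_2$. For every bounded operator $Y$ from the second space to the first,*
$$
\tfrac12\left\|e^{D_1}Ye^{-D_2}+e^{-D_1}Ye^{D_2}\right\|\le\|Y\|\cosh\delta .
$$

**Lemma A.5.** *Let $M$ be positive definite with strictly negative off-diagonal entries, and define $F>0$ by $\cosh F=1/c_{ij}$. There is $f\in\mathbb R^q$ with $f_i=0$ and $f_j=F$ such that the matrix $M^f_{xy}=M_{xy}\cosh(f_x-f_y)$ is positive semidefinite.*

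**Lemma A.6.** *Let Assumption 1 hold. Suppose that for each $x\notin\{i,j\}$, the probability that $(\Omega^{-1})_{ix}$ or $(\Omega^{-1})_{jx}$ is nonzero is at most $1/k$. Then $\|B^{-1}-\bar\Sigma_{\{ij\}}\|_\infty\le b/(ka^2)$.*

### A.2 Proof of Theorem 1

The proof uses only the positive definiteness of $M$ and the entrywise inequalities in Assumption 4. Both persist when $M$ is replaced by $M-\epsilon\mathbf 1\mathbf 1^\top$ for small $\epsilon>0$. By continuity of $c_{ij}$, we may therefore assume that all off-diagonal entries of $M$ are negative. Write $c=c_{ij}$, and take $F$ and $f$ from Lemma A.5.

*The weight.* Let $\mathcal Q$ consist of the subsets of $[q]$ of size one or two, with $\zeta_{\{x,y\}}=\Omega_{xy}$. Let $I(S,x)$ be the convex hull of the values of $f$ on $\{x\}\cup\bigcup_{Q\in S}Q$, and define
$$
\phi(S,x)=2\min I(S,x)+2\max I(S,x)-f_x . \tag{6}
$$
Then $\phi(\emptyset,x)=3f_x$. Adding the singleton $\{x\}$ to $S$ does not change $\phi(S,x)$.

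Suppose that $S$ and $S'$ differ at most in the element $\{x,y\}$ and are not both empty. Then $I(S,x)\cup\{f_y\}$ and $I(S',y)\cup\{f_x\}$ have the same convex hull. The two intervals also intersect, because either $S$ and $S'$ share an element or one of them contains $\{x,y\}$. Lemma A.3 gives
$$
|\phi(S,x)-\phi(S',y)|\le|f_x-f_y| . \tag{7}
$$

*Conjugation.* Let $\Phi$ act on the component $(S,x)$ of $\mathcal K$ as multiplication by $\phi(S,x)$. With $\theta=\cosh F/\cosh3F$, define
$$
K'u=Ku-(1-\theta)A_{ij}\big(\langle e_j,u\rangle e_i+\langle e_i,u\rangle e_j\big),\qquad
H=\tfrac12\big(e^{\Phi}K'e^{-\Phi}+e^{-\Phi}K'e^{\Phi}\big).
$$
Thus $K'$ differs from $K$ only in the entry between $(\emptyset,i)$ and $(\emptyset,j)$, where $A_{ij}$ becomes $\theta A_{ij}$. We claim that
$$
H_{xx}\succeq M_{xx}I,\qquad\|H_{xy}\|\le|M_{xy}|\cosh(f_x-f_y)\quad(x\ne y). \tag{8}
$$

By (5) with $Q=\{x\}$, the block $K_{xx}$ commutes with $\Phi$ on $\mathcal K_x$. Hence $H_{xx}=K_{xx}$, which gives the first bound.

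For the second bound, let $Q=\{x,y\}$. By (5), $H_{xy}$ is an orthogonal direct sum of blocks indexed by the sets $S$ not containing $Q$. Unless $Q=\{i,j\}$ and $S=\emptyset$, the block does not contain an empty state on both sides. So (7) holds for every pair of states on its two sides. Lemma A.4 and $\|K_{xy}\|\le|M_{xy}|$ give the required bound for this block.

In the remaining block,
$$
\phi(\emptyset,i)=0,\qquad\phi(\{Q\},i)=2F,\qquad\phi(\emptyset,j)=3F,\qquad\phi(\{Q\},j)=F .
$$
Passing from $K'$ to $H$ multiplies the entry between the two empty states by $\cosh3F$, and the other three entries by $\cosh F$. By the choice of $\theta$, this block of $H$ equals $\cosh F$ times the same block of $K$. This proves (8).

*Conclusion.* By (8) and Lemma A.5, every $u\in\mathcal K$ satisfies
$$
\langle u,e^{\Phi}K'e^{-\Phi}u\rangle=\langle u,Hu\rangle\ge\sum_{x,y}M^f_{xy}\|u_x\|\,\|u_y\|\ge0 .
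$$
Let $B'$ be $B$ with its off-diagonal entry replaced by $B'_{12}=\bar\Omega_{ij}-(1-\theta)A_{ij}$. Lemma A.1 gives $K'u_z=B'z$. Taking $u=e^{\Phi}u_z$, we obtain for all $z\in\mathbb R^2$
$$
0\le\langle u_z,e^{2\Phi}B'z\rangle=\bar\Omega_{ii}z_1^2+(1+e^{6F})B'_{12}z_1z_2+e^{6F}\bar\Omega_{jj}z_2^2 .
$$
The discriminant is nonpositive, so $|B'_{12}|\cosh3F\le\sqrt{\bar\Omega_{ii}\bar\Omega_{jj}}$. Finally,
$$
\cosh3F=\frac{4-3c^2}{c^3},\qquad(1-\theta)\cosh3F=\frac{4(1-c^2)}{c^3},
$$
which gives (3).

For Remark 1, let $\Phi$ be multiplication by $f_x$ on $\mathcal K_x$, and take $K'=K$. Then $H_{xy}=\cosh(f_x-f_y)K_{xy}$, so (8) holds without independence. The last step gives $|\bar\rho_{ij}|\le1/\cosh F=c$. ∎

### A.3 Proof of Corollary 2

Write $c=c_{ij}$, and let $N=((M^{-1})_{\{ij\}})^{-1}$ be the Schur complement of $M$ onto $\{i,j\}$. It is obtained from $M_{\{ij\}}$ by subtracting an entrywise nonnegative matrix. Therefore
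$$
|A_{ij}|\le|M_{ij}|\le|N_{12}|=c\sqrt{N_{11}N_{22}}\le cb .
$$
By (3) and $\bar\Omega\preceq bI$,
$$
(4-3c^2)\,|\bar\Omega_{ij}-A_{ij}|\le bc^3+c^2|A_{ij}|\le2bc^3 .
$$
Since $4-3c^2\ge1$, the first claim follows.

Let $\Gamma$ be the correlation matrix of $M^{-1}$. We have $\|M^{-1}\|\le1/a$ and $(M^{-1})_{xx}\ge1/M_{xx}\ge1/b$, so $\|\Gamma\|\le\kappa$. Thus
$$
1+\sum_{j\ne i}c_{ij}^2=(\Gamma^2)_{ii}\le\kappa\,\Gamma_{ii}=\kappa .
$$
When $A_{ij}=0$, (3) gives $|\bar\rho_{ij}|^{2/3}\le c_{ij}^2$. ∎

### A.4 Proof of Theorem 3

By Lemmas A.1 and A.2, it suffices to show that $\langle e_i,K^ke_j\rangle=0$ for $k<L$, where $L$ is $r$, $3r-2$ and $3r$ in the three cases.

Part (a) holds because $K_{xy}=0$ for distinct nonadjacent nodes.

For (b), take $\zeta_Q=\Omega^Q$. For (c), let $\mathcal Q$ consist of the nodes and edges of $G$, with the entries as variables. By (5), $K$ connects $(S,x)$ to $(S',y)$ only if some $Q\in\mathcal Q$ contains $x$ and $y$, and $S,S'$ differ at most in $Q$. In case (c) we also have $Q=\{x,y\}$. Call such a transition a move.

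If $\langle e_i,K^ke_j\rangle\ne0$, some sequence of $k$ moves joins $(\emptyset,i)$ to $(\emptyset,j)$. Consider a shortest such sequence, of length $k_0\le k$. We have $k_0\ge2$, because $i$ and $j$ are not adjacent. All intermediate states have $S\ne\emptyset$, because the endpoints are the only empty states. Put $f_x=\min\{\operatorname{dist}(i,x),r\}$.

In case (c), the weight (6) goes from $0$ to $3r$. A move at a single node leaves it unchanged, and by (7) a move along an edge changes it by at most one. Hence $k_0\ge3r$.

In case (b), put $\operatorname{mid}Q=(\min_Qf+\max_Qf)/2$. Let $I^*(S,x)$ be the convex hull of $f_x$ and the points $\operatorname{mid}Q$ for $Q\in S$. Define $\psi(S,x)=w(I^*(S,x),f_x)$, which also goes from $0$ to $3r$. Since $f$ takes at most two consecutive values on a clique, each move is of one of three types.

1. If $f_x=f_y$, then $|\operatorname{mid}Q-f_x|\le1/2$. At most one endpoint of the interval changes, by at most $1/2$. So $\psi$ changes by at most one.
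2. If $f_x\ne f_y$ and both $S$ and $S'$ are nonempty, these sets share an element, so the two intervals intersect. Also $\operatorname{mid}Q$ lies between $f_x$ and $f_y$. Lemma A.3 shows that $\psi$ changes by at most one.
3. If $f_x\ne f_y$ and one set is empty, say $S=\emptyset$ and $S'=\{Q\}$, the two values are $3f_x$ and $f_x+2f_y$. They differ by two.

Only the first and last moves can be of the third type. Hence $3r\le k_0+2$. ∎

### A.5 Proof of Proposition 4

Write $\mu=(a+b)/2$.

*(a)* Let $P_1,P_2$ be the adjacency matrices of the two perfect matchings of the cycle on $\{0,\dots,2r-1\}$. Let $\Omega=\mu(I-P_l/\chi)$ with $l$ uniform on $\{1,2\}$. Its eigenvalues are $a$ and $b$. Since $P_l^2=I$, the matrix $\bar\Sigma$ is a positive multiple of $I+(P_1+P_2)/(2\chi)$.

By the Chebyshev recurrence, the vector $g_x=(-1)^xT_{|r-x|}(\chi)$ satisfies $(\bar\Sigma g)_x=0$ for $x\ne0$. So $\bar\Omega e_0$ is proportional to $g$. The diagonal of $\bar\Omega$ is constant, and therefore $\bar\rho_{0r}=-g_r/g_0=(-1)^{r+1}\varepsilon_r$.

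*(b)* Let $L=3r-2$. Let $Z$ be the symmetric tridiagonal matrix on $\{0,\dots,L\}$ with zero diagonal and off-diagonal entries $1/2$, except that the first and last equal $1/\sqrt2$. It is similar to the transition matrix of the reflecting random walk, so $J=\mu(I-Z/\chi)$ has spectrum in $[a,b]$.

Put $g_x=T_{L-x}(\chi)$ for $0<x<L$, with $g_0=T_L(\chi)/\sqrt2$ and $g_L=1/\sqrt2$. Then $(Jg)_x=0$ for $x\ne0$. By reflection symmetry, the correlation between the two ends under $J^{-1}$ is $g_L/g_0=\varepsilon_L$.

We now fold this chain. Split its interior into three consecutive paths $W_1,W_2,W_3$ of $r-1$ nodes each. Take nodes $i$ and $j$, together with disjoint copies $W_1^s$, $W_2^{s,t}$ and $W_3^t$ for $s,t\in[k]$. Give every node the diagonal entry $\mu$, and give each copy its internal entries from $J$. For independent $\xi,\eta$ uniform on $[k]$, add the following links, each with the corresponding entry of $J$:

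- from $i$ to the first node of $W_1^\xi$;
- from the last node of $W_1^s$ to the first node of $W_2^{s,\eta}$, for every $s$;
- from the last node of $W_2^{\xi,t}$ to the first node of $W_3^t$, for every $t$;
- from the last node of $W_3^\eta$ to $j$.

Every realization is a direct sum of principal submatrices of $J$, so Assumption 1 holds. The component of $i$ is always a full copy of $J$ ending at $j$.

Let $Q_1$ consist of $i$, the first nodes of all copies of $W_1$ and $W_3$, and the last nodes of all copies of $W_2$. Let $Q_2$ consist of $j$ and the opposite ends of all these paths. Let $G$ be the union of the paths and the complete graphs on $Q_1$ and $Q_2$. The links that depend on $\xi$ lie in $Q_1$, and those that depend on $\eta$ lie in $Q_2$. So the hypothesis of Theorem 3(b) holds, and $\operatorname{dist}(i,j)=1+(r-2)+1=r$.

Each other node belongs to the component of $i$ with probability at most $1/k$. By Lemma A.6, $B^{-1}\to(J^{-1})_{\{0L\}}$ as $k\to\infty$. Hence $\bar\rho_{ij}\to\varepsilon_L$.

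*(c)* Let $r\ge4$ and $\beta=(b-a)/4$. Let $M$ be tridiagonal with diagonal $\mu$ and off-diagonal entries $-\beta$. Obtain $\Omega$ by multiplying the first and last edge entries by independent uniform variables $\xi,\eta$ on $(0,1)$. Gershgorin's theorem places the spectra of $M$ and $\Omega$ in $[a,b]$, so Assumptions 1–4 hold. Lemma A.2 applied to $M$ gives $c_{0r}\le\varepsilon_r\le2\lambda^r$.

Given $\Omega$, let $X\sim N(0,\Omega^{-1})$, and put $Y=(X_1,X_{r-1})^\top$. We have
$$
X_0=(\beta/\mu)\,\xi Y_1+\text{noise},\qquad X_r=(\beta/\mu)\,\eta Y_2+\text{noise}.
$$
In every session the two noises are uncorrelated with each other and with $X_1,\dots,X_{r-1}$. Also $(X_2,\dots,X_{r-2})$ is a fixed linear function of $Y$ plus noise uncorrelated with $X_0$, $X_r$ and $Y$. Thus $(B^{-1})_{12}$ equals $(\beta/\mu)^2$ times the unconditional covariance of the residuals of $\xi Y_1$ and $\eta Y_2$ after linear regression on $Y$.

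Eliminating the other nodes shows that the precision matrix of $Y$ within a session is
$$
\begin{pmatrix}1/x&-\tau\\-\tau&1/y\end{pmatrix},\qquad \frac1x=s_r-\frac{\beta^2\xi^2}{\mu},\qquad\frac1y=s_r-\frac{\beta^2\eta^2}{\mu},\qquad\tau=\beta\,\frac{\lambda^{-1}-\lambda}{\lambda^{-(r-2)}-\lambda^{r-2}} .
$$
Here $s_r$ is deterministic and $x,y\in[1/b,1/a]$. The covariance of $Y$ within a session is therefore
$$
\frac1{1-\tau^2xy}\begin{pmatrix}x&\tau xy\\\tau xy&y\end{pmatrix}.
$$

Put $\tilde\xi=\xi-\mathbb E[\xi x]/\mathbb Ex$, and define $\tilde\eta$ likewise. Replacing $\xi,\eta$ by $\tilde\xi,\tilde\eta$ does not change the residuals, and $\mathbb E[\tilde\xi x]=\mathbb E[\tilde\eta y]=0$. By independence, for small $\tau$,
$$
\mathbb E[\tilde\xi Y_1\tilde\eta Y_2]=\tau^3\big(\mathbb E[\tilde\xi x^2]\big)^2+O(\tau^5),\qquad\mathbb E[\tilde\xi Y_1Y]=O(\tau^2),\qquad\mathbb E[\tilde\eta Y_2Y]=O(\tau^2),
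$$
with constants depending only on $a$ and $b$. The residual covariance is consequently $\tau^3(\mathbb E[\tilde\xi x^2])^2+O(\tau^4)$.

Finally, $\mathbb E[\tilde\xi x^2]/\mathbb Ex$ is the covariance of $\xi$ and $x$ under the density $x/\mathbb Ex$. This density is at least $a/b$, and $dx/d\xi\ge2\xi\beta^2/(\mu b^2)$. So the covariance is at least $1/C(a,b)$, uniformly in $r$. The diagonal entries of $B^{-1}$ are at most $1/a$, and $\tau$ is of order $\lambda^r$. The claim follows. ∎

### A.6 Proof of Theorem 5

Let $u=(e_i+e_j)/\sqrt2$ and $v=(e_i-e_j)/\sqrt2$, and let $\Psi=(\Omega_{\{ij\}})^{-1}$. The number $u^\top\Psi u$ is the minimum of $z^\top\Omega^{-1}z$ over vectors $z$ that agree with $u$ on $\{i,j\}$. The same description holds for $B^{-1}$ and $\bar\Sigma$. It follows that
$$
u^\top B^{-1}u\ge\mathbb E[u^\top\Psi u],\qquad v^\top B^{-1}v\le v^\top\bar\Sigma v .
$$
Assumption 1 gives $\Omega^{-1}\preceq((a+b)I-\Omega)/(ab)$. Hence
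$$
2(B^{-1})_{12}=u^\top B^{-1}u-v^\top B^{-1}v\ge\mathbb E\Big[u^\top\Psi u+\frac{v^\top\Omega v}{ab}\Big]-\frac{a+b}{ab}.
$$

Write $\rho=\rho_{ij}$ and $s=\sqrt{\Omega_{ii}\Omega_{jj}}$. Then
$$
v^\top\Omega v\ge s(1+\rho),\qquad u^\top\Psi u=\frac{v^\top\Omega v}{s^2(1-\rho^2)}\ge\frac1{s(1-\rho)} .
$$
With $g(\rho)=\sqrt{(1+\rho)/(1-\rho)}$, the arithmetic–geometric mean inequality yields
$$
(B^{-1})_{12}\ge\frac1{\sqrt{ab}}\Big(\mathbb E\,g(\rho)-\frac{a+b}{2\sqrt{ab}}\Big).
$$
The function $g$ is strictly increasing and convex on $[0,1)$, and $g(\varepsilon_2)=(a+b)/(2\sqrt{ab})$. Since $\bar\rho_{ij}$ has the sign of $(B^{-1})_{12}$, Jensen's inequality proves the first claim.

For the converse, put $\mu=(a+b)/2$ and $\mu'=\mu(1-\delta)/(1+\delta)$. Since $0\le\delta<\varepsilon_2$, we have $2ab/(a+b)<\mu'\le\mu$. Take $k$ further nodes, indexed by $l$, and let session $l$ have precision matrix
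$$
\mu I-(\mu-\mu')uu^\top+\frac{b-a}2\big(ve_l^\top+e_lv^\top\big).
$$
Its eigenvalues belong to $\{a,\mu',\mu,b\}$, no entry changes sign, and $\rho_{ij}=(\mu-\mu')/(\mu+\mu')=\delta$. In every session,
$$
(\Omega^{-1})_{ij}=\frac12\Big(\frac1{\mu'}-\frac{a+b}{2ab}\Big)<0 .
$$
Lemma A.6 gives $\bar\rho_{ij}<0$ for large $k$. ∎

### A.7 Proof of Theorem 6

Given the parameters of session $l$, the product $X_{ti}^{(k,l)}X_{tj}^{(k,l)}$ has sub-exponential norm at most $C\Sigma^{(\mathcal T,l)}_{tt}/a$. By the triangle inequality and the trace normalization, each entry of the $l$th summand in (1) has sub-exponential norm at most $C/a$. This bound is deterministic, so it also holds unconditionally.

Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives
$$
\mathbb P\big(|\hat\Sigma_{ij}-\bar\Sigma_{ij}|>t/a\big)\le2\exp\{-m\min(t^2,t)/C\}.
$$
Take $t=C_0\sqrt{(\log q)/m}$ with $C_0$ large. Since $m\ge\log q$, a union bound shows that $\|\hat\Sigma-\bar\Sigma\|_\infty\le\gamma/R$ with probability at least $1-1/q$. We work on this event.

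Each column of $A$ has Euclidean norm at most $b$ and at most $d$ nonzero off-diagonal entries. Corollary 2 therefore gives
$$
\|\bar\Omega e_j\|_1\le b+b\sqrt d+2b(\kappa-1)\le R .
$$
So $\bar\Omega e_j$ is feasible in step 3, and $\|\hat\Omega e_j\|_1\le R$. It follows that $\|\bar\Sigma\hat\Omega e_j-e_j\|_\infty\le2\gamma$. Multiplying by $\bar\Omega$ gives $\|\hat\Omega-\bar\Omega\|_\infty\le2R\gamma$.

By Corollary 2 again, $|\hat\Omega_{ij}-A_{ij}|\le\Delta$ for all $i\ne j$. The statements about selection follow, and the bound on $\Delta$ follows from $R^2\le C(a,b)d$. ∎

## Appendix B. Proof of the Lemmas

### B.1 Proof of Lemma A.1

Put $u_z=\Omega^{-1}\bar\Omega z$. Then $\mathbb Eu_z=z$, so $u_z\in\mathcal K$. The vector $\Omega u_z=\bar\Omega z$ is constant, and its projection onto $\mathcal K$ is $Bz$.

Thus $K^{-1}Bz=u_z$ has mean $z$ for every $z$. This says that the matrix $(\langle e_x,K^{-1}e_y\rangle)_{x,y\in\{i,j\}}$ equals $B^{-1}$. Its correlation coefficient is $-B_{12}/\sqrt{B_{11}B_{22}}=\bar\rho_{ij}$. ∎

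### B.2 Proof of Lemma A.2

The polynomial $\pi(x)=T_L\big(\frac{a+b-2x}{b-a}\big)/T_L(\chi)$ satisfies $\pi(0)=1$ and $|\pi|\le\varepsilon_L$ on $[a,b]$. Since $(1-\pi(x))/x$ is a polynomial of degree $L-1$, the hypothesis gives
$$
\langle u,H^{-1}v\rangle=\langle H^{-1/2}u,\pi(H)H^{-1/2}v\rangle .
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 Proof of Lemma A.3

By symmetry assume that $s\le t$, and write $I=[\alpha,\beta]$ and $I'=[\alpha',\beta']$. Equality of the hulls gives
$$
\beta'-\beta=(t-\beta)_+,\qquad\alpha'-\alpha=(\alpha'-s)_+ .
$$
Each of these numbers lies in $[0,t-s]$. If both are positive, their sum is $t-s+\alpha'-\beta$, which is at most $t-s$ because the intervals intersect. So their sum $\sigma$ always lies in $[0,t-s]$. The claim follows from $w(I',t)-w(I,s)=2\sigma-(t-s)$. ∎

### B.4 Proof of Lemma A.4

Subtracting the same scalar from $D_1$ and $D_2$ changes nothing. We may therefore assume that the extreme points of the spectrum of $D_1$ are $\pm\|D_1\|$. The hypothesis then gives $\|D_1\|+\|D_2\|\le\delta$. Now
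$$
\tfrac12\big(e^{D_1}Ye^{-D_2}+e^{-D_1}Ye^{D_2}\big)=\cosh(D_1)\,Y\cosh(D_2)-\sinh(D_1)\,Y\sinh(D_2).
$$
By the triangle inequality and the addition formula, its norm is at most $\|Y\|\cosh(\|D_1\|+\|D_2\|)$. ∎

### B.5 Proof of Lemma A.5

Write $c=c_{ij}$, and let $N$ be the Schur complement of $M$ onto $\{i,j\}$, so that $N_{12}=-c\sqrt{N_{11}N_{22}}$. Define $g^\pm\in\mathbb R^q$ by
$$
g_i^\pm=N_{11}^{-1/2},\qquad g_j^\pm=e^{\pm F}N_{22}^{-1/2},\qquad(Mg^\pm)_x=0\quad(x\ne i,j).
$$
Both vectors are strictly positive, because the principal submatrix of $M$ on the other nodes has a nonnegative inverse and the off-diagonal entries of $M$ are negative.

Put $f=\frac12\log(g^+/g^-)$ and $h=\sqrt{g^+g^-}$, entrywise. Then $f_i=0$, $f_j=F$ and $g^\pm=e^{\pm f}h$. Hence
$$
(M^fh)_x=\tfrac12\big(e^{-f_x}(Mg^+)_x+e^{f_x}(Mg^-)_x\big).
$$
This vanishes for $x\ne i,j$. At $i$ and $j$ it equals $\sqrt{N_{11}}(1-c\cosh F)$ and $\sqrt{N_{22}}(1-c\cosh F)$, which vanish too. So $M^fh=0$, and for every $z\in\mathbb R^q$,
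$$
z^\top M^fz=\sum_{x<y}|M^f_{xy}|\,h_xh_y\Big(\frac{z_x}{h_x}-\frac{z_y}{h_y}\Big)^2\ge0 .
$$
This proves the lemma. ∎

### B.6 Proof of Lemma A.6

Let $O=[q]\setminus\{i,j\}$. For $y\in\{i,j\}$, the Cauchy–Schwarz inequality gives
$$
\sum_{x\in O}\bar\Sigma_{yx}^2\le\frac1k\,\mathbb E\sum_{x\in O}(\Omega^{-1})_{yx}^2\le\frac1{ka^2}.
$$
The entries of $\bar\Sigma_{\{ij\}}-B^{-1}$ are $\bar\Sigma_{yO}\bar\Sigma_{OO}^{-1}\bar\Sigma_{Oy'}$ for $y,y'\in\{i,j\}$. Since $\|\bar\Sigma_{OO}^{-1}\|\le b$, each is at most $b/(ka^2)$ in absolute value. ∎
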